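# A Sharp Thrust Threshold for the Orbital Target-Attacker-Defender Game with Small Capture Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the attacker can force a win against an escorted target in the three-dimensional orbital Target-Attacker-Defender game with bounded thrust and small capture radii. Let $U_a$, $U_d$, $U_t$ be the acceleration bounds of the attacker, defender, and target. Let $R_1$ and $R_2$ be the capture and interception radii. We assume that the attacker starts apart from the defender and could rendezvous with the target, with thrust to spare, before the game ends. We also assume that the defender can join the target before the attacker can reach it, and that either $U_t=0$ or $10U_t<U_a-U_d$. For fixed $R_2/R_1$ and all sufficiently small radii, and apart from the case of equality, the attacker can win against every opponent if and only if

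$$R_1(U_a-U_d)>R_2(U_a+U_t).$$

For a non-maneuvering target, the critical thrust ratio is therefore $1-R_2/R_1$. The result holds for the Tschauner-Hempel equations at every elliptic eccentricity and for nonlinear gravitational fields with bounded gradient. Strategies are constructed for both sides. The attacker circles the defender, and a winding-number argument shows that a safe path to the target must open.

## I. Introduction

Isaacs [1] distinguished games of degree, in which the players optimize a cost, from games of kind, in which one asks who can force a win. In the orbital Target-Attacker-Defender (TAD) game, an attacker tries to reach a satellite before a defender intercepts it. The game of kind then poses a basic design question: how much thrust does the defender need?

Li et al. [2] modeled the orbital TAD game with a non-maneuvering target, with and without thrust limits, and studied its outcomes numerically. Fu et al. [3] solved the linear quadratic (LQ) game along elliptic orbits in closed form. For hovering initial states, they described by ellipsoids the initial positions of the defender for which the attacker wins. Their conditions assume unlimited thrust and that both players follow the LQ strategies. They do not say whether the attacker can beat a defender that plays differently. For two-player orbital games, thresholds in the thrust ratio have recently been located by computation [4,5].

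Outside astrodynamics, Rubinsky and Gutman [6] obtained conditions for a three-player conflict with bounded accelerations, linearized about collision courses. Coon and Panagou [7] and Lyu et al. [8] studied double-integrator players through their reachable sets; Ref. [8] assumes a stronger defender and point capture. A weaker defender is harder to analyze, because it cannot force an interception. For simple motion, in which velocity is the control, Fu and Liu [9] showed that a slower defender can protect a small target indefinitely by rotating around it. Das et al. [10] solved the point-target game, in which the attacker may have to travel around the capture disk. Israeli et al. [11] treated an inferior guard with aerodynamic motion numerically. We know of no sharp threshold for a weaker, acceleration-limited defender when the geometry and timing of the engagement are free, even without gravity.

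This paper provides such a threshold. Its contributions are as follows.

1. Suppose that $R_1(U_a-U_d)>R_2(U_a+U_t)$ and $10U_t<U_a-U_d$. We convert any rendezvous plan with spare thrust into a winning attack, provided that no close encounter with the defender is imminent at the start (Theorem 1).
2. Suppose that $R_1(U_a-U_d)<R_2(U_a+U_t)$. We show that a defender which starts at the target, with enough warning, can protect it for all time (Theorem 2).
3. Both results require $\sqrt{R_1/U_a}$ to be small compared with the orbital time scale. Together they give the necessary and sufficient condition stated in the abstract (Theorem 3).

Several ingredients have precedents. Motion around the capture disk and the comparison of angular rates occur in simple-motion games [9,10]. Evasion by short local maneuvers goes back to Pontryagin and Mishchenko [12], and evasion near a prescribed path to Chernous'ko [13]. Keeping the defender between the other two players is line-of-sight guidance [14]. The new steps are the winding-number argument that overcomes the players' inertia, and a defense that starts from rest at the target and covers attacks of every speed.

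Section II states the problem, and Section III constructs the strategies. Section IV derives the winning condition. Section V discusses elliptic orbits, and Section VI concludes.

## II. Problem Statement

This section introduces the dynamics, the game, and an estimate used throughout the paper.

### A. Controlled Orbital Dynamics

The subscripts $a,d,t$ denote the attacker, defender, and target. Their positions $x_i\in\mathbb R^3$ obey

$$\ddot x_i=g(t,x_i,\dot x_i)+u_i,\qquad |u_i|\le U_i, \tag{1}$$

with measurable controls and $U_a>0$. The field $g$ is continuous and satisfies

$$|g(t,x,v)-g(t,x',v')|\le \Omega^2|x-x'|+\Omega|v-v'|. \tag{2}$$

Appendix A shows that the Tschauner-Hempel (TH) equations have this form for every $0\le e<1$, with $\Omega=8n$. Here $n=\sqrt{\mu/p^3}$, where $\mu$ is the gravitational constant and $p$ the semilatus rectum. This holds both for physical distances and for the scaled distances of Ref. [3].

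Equation (2) also covers nonlinear gravity, including higher harmonics, once the field is extended inside the Earth as a Lipschitz function. Impact with the Earth is not modeled.

### B. TAD Game with Bounded Thrust

Put $r=x_a-x_t$ and $q=x_a-x_d$, and let $R_1,R_2>0$. As in Ref. [3], *capture* means $|r|\le R_1$ and *interception* means $|q|\le R_2$. The attacker wins if capture occurs and there is no interception up to and including that time. For convenience, trajectories are continued after either event.

The defender and the target form a team. A *strategy* is a nonanticipative map from the opponent's controls to one's own [15]. A winning strategy must win against every admissible control of the opponent.

Define

$$T_*=\sqrt{R_1/U_a},\qquad \varepsilon=\Omega T_*,\qquad \lambda=\frac{U_d}{U_a},\qquad \sigma=\frac{U_t}{U_a},\qquad \theta=\frac{R_2}{R_1}.$$

A player *coasts* when its control is zero. Two players are *$W$-separated* at time $t$ if, were both to coast, their distance would be at least $WR_1$ throughout $[t,t+WT_*]$.

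### C. Short Arcs

In the proofs of this subsection and of Section III, the units of length and time are $R_1$ and $T_*$. Thus $R_1=U_a=1$. We write $\langle y\rangle=|y|+|\dot y|$ and assume $\varepsilon\le1$. By Eq. (2), the values of $g$ on two trajectories $x,x'$ differ by at most $\varepsilon\langle x-x'\rangle$.

**Lemma 1.** Let $I$ be an interval of length at most $H$, let $t_1\in I$, and let $\varepsilon$ be small in terms of $H$. The following estimates hold on $I$, with constants depending only on $H$.

(a) Suppose that $x$ has control $|u|\le1$, and that $x^\circ$ coasts with the same state at $t_1$. Then $\Delta=x-x^\circ$ satisfies $\langle\Delta\rangle\le C$ and $\ddot\Delta=u+O(\varepsilon)$.

(b) Suppose that $Q$ is the difference of two coasting trajectories, with tangent line $\ell(t)=Q(t_1)+(t-t_1)\dot Q(t_1)$. Then

$$|\dot Q(t)-\dot Q(t_1)|\le C\varepsilon\langle Q\rangle(t_1),\qquad |Q(t)-\ell(t)|\le C\varepsilon\big(|Q(t_1)|+|Q(t)|\big).$$

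*Proof.* Gronwall's inequality gives (a), and also $|\ddot Q|\le C\varepsilon\langle Q\rangle(t_1)$. This yields the first estimate in (b), and $|Q-\ell|\le C\varepsilon(t-t_1)^2\langle Q\rangle(t_1)$. Now use

$$|t-t_1||\dot Q(t_1)|\le |Q(t_1)|+|Q(t)|+|Q(t)-\ell(t)|$$

and absorb the last term. ∎

Thus a coasting relative arc is almost straight wherever it is near the origin, whatever its speed.

## III. Analytical Strategies for the TAD Game

This section constructs a terminal strategy and an approach strategy for the attacker, combines them, and then treats the team. In each construction, $\varepsilon$ is taken small after all other constants have been fixed.

### A. Terminal Strategy of the Attacker

Whatever the defender does, the attacker can circle it at distance just above $R_2$, with angular rate close to $\sqrt{(U_a-U_d)/R_2}$. We show that the team can deny a safe path to the target only by making $r$ rotate at the same mean rate. Outside the capture sphere, $r$ cannot sustain a rate above $\sqrt{(U_a+U_t)/R_1}$. The threshold comes from comparing these two rates.

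**Lemma 2.** Let $g=0$, $\theta(1+\sigma)<1-\lambda$, and $0<10\sigma\le1-\lambda$. Suppose that initially $\langle r\rangle,\langle q\rangle\le L$, and $|q+s\dot q|\ge2$ for $0\le s\le4/\sqrt\theta$. Then the attacker can win within a time depending only on $L,\lambda,\sigma,\theta$.

*Proof.* Put $b=1-\lambda$. Fix $\varrho$ with $\theta<\varrho<b/(1+\sigma)$, and let $\omega=\sqrt{b/\varrho}$. Then $\varrho<1$ and $\omega^2>1+\sigma$.

*Step 1: taking station.* By adding $u_d$ to its own control, the attacker can give $q$ any acceleration of norm at most $b$.

Choose a unit vector $\nu$ orthogonal to the initial $q$ and $\dot q$. Apply $\ddot q=\theta\nu/2$ for the time $4/\sqrt\theta$. During this time $|q|\ge2$, and at its end $\nu\cdot q=4$ and $\nu\cdot\dot q>0$. Next brake $q$ along a straight line, and then move it along a segment to rest at $1.01\varrho\nu$. During these two motions, $\nu\cdot q>\varrho$.

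Fix a plane through the origin containing $\nu$, and identify it with $\mathbb C$. Let $P$ be the orthogonal projection onto it, and let the superscript $z$ denote the normal component. Holding $Pq$ fixed, bring $(r^z,\dot r^z)$ to zero with $|\ddot r^z|\le b/2$. This needs thrust at most $\lambda+\sigma+b/2\le1$. All of Step 1 takes bounded time.

*Step 2: circling.* The attacker now prescribes $Pq$ and keeps $r^z=0$ by using

$$u_a=Pu_d+P\ddot q+u_t^z.$$

Put $A=\sqrt{1-|u_t^z|^2}$ and $\delta=(1-A)/b$. Then $0\le\delta\le\sigma^2/b\le0.01$. The control is admissible if

$$|P\ddot q|\le A-\lambda=b(1-\delta). \tag{3}$$

Out-of-plane thrust also costs the target some in-plane thrust. Since $|u_t^z|^2=(1+A)b\delta\ge16\sigma\delta$, Eq. (3) implies

$$|\ddot r|\le A+\sqrt{\sigma^2-|u_t^z|^2}\le(1+\sigma)\Big(1-\frac{|u_t^z|^2}{2\sigma}\Big)\le(1+\sigma)(1-8\delta). \tag{4}$$

Let primes denote derivatives with respect to $\omega t$, and prescribe

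$$Pq=\varrho(1+h)\exp(i\varphi).$$

First hold $h=0.01$ and use $\varphi''=1/5$ until $\varphi'=0.96$. This satisfies Eq. (3), because $1.01\sqrt{0.96^4+0.04}<0.99$. Then reset the clock to zero and use

$$\zeta'=\delta-\zeta,\qquad h'=2(\zeta-h),\qquad \varphi'=1-4\zeta,\qquad \zeta(0)=h(0)=0.01. \tag{5}$$

Both $\zeta$ and $h$ stay in $[0,0.01]$, so $|q|\ge\varrho>\theta$.

To check Eq. (3), write $P\ddot q=b(-A_1+iA_2)\exp(i\varphi)$, where

$$A_1=(1+h)(1-4\zeta)^2-2\delta+6\zeta-4h,$$

$$A_2=-4(1+h)(\delta-\zeta)+4(\zeta-h)(1-4\zeta).$$

With $\Sigma=\delta+\zeta+h$, we have $0<A_1\le1-\delta-\Sigma$, so $A_1^2\le(1-\delta)^2-\Sigma$. Also,

$$A_2^2\le33(\delta^2+\zeta^2)+32(\zeta^2+h^2)\le\Sigma.$$

Hence Eq. (3) holds. If $\bar\delta$ is the mean of $\delta$ on $[0,T]$, integration of Eq. (5) gives

$$\varphi(T)-\varphi(0)\ge\omega T(1-4\bar\delta)-0.04. \tag{6}$$

*Step 3: breaking away.* At any time $t$, the attacker may freeze the direction $k=\exp(i\varphi(t))$ and switch to $u_a=u_t+(1-\sigma)k$.

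This is always safe. We have $k\cdot\ddot q\ge1-2\sigma-\lambda\ge0.8b$ after the switch, and $h'\ge-2h$ at the switch. Thus, with $h=h(t)$,

$$k\cdot q(t+s)\ge\varrho(1+h-2h\omega s+0.4\omega^2s^2)\ge\varrho(1+h-2.5h^2)\ge\varrho.$$

Whatever the team does, $r(t+s)$ then equals

$$\Gamma(t,s)=r(t)+s\dot r(t)+\tfrac12(1-\sigma)s^2\exp(i\varphi(t)).$$

The attacker breaks away at the first $t$ for which $\Gamma(t,s)=0$ has a solution $s\ge0$. The set of such $t$ is closed, because the roots of this quadratic are locally bounded.

*Step 4: the circling ends.* Suppose that neither capture nor break-away occurs on $[0,T]$, where $T\ge7\pi/\omega$. Then $\Gamma/(1+s^2)$ extends to a continuous, nonvanishing function on the rectangle $[0,T]\times[0,\infty]$. It therefore has a continuous argument that equals $\varphi(t)$ at $s=\infty$. The value $\alpha(t)$ of this argument at $s=0$ is a continuous polar angle of $r(t)$.

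For fixed $t$, each of the two linear factors of $\Gamma(t,\cdot)$ turns through less than $\pi$ on $[0,\infty)$. Therefore

$$|\alpha(t)-\varphi(t)|<2\pi. \tag{7}$$

On any subinterval of length $7\pi/\omega$, the angle $\varphi$ gains at least $6.72\pi$, so $\alpha$ gains more than $2\pi$. Each coordinate of $r$ then vanishes twice, and by Rolle's theorem each coordinate of $\dot r$ vanishes once. Since $|\ddot r|\le2$, it follows that $|\dot r|\le63/\omega$ on $[0,T]$.

The radial equation of motion, the bound $|r|>1$, and Eq. (4) give

$$\frac{d^2|r|}{dt^2}=|r|\dot\alpha^2+\ddot r\cdot\frac r{|r|}\ge\dot\alpha^2-(1+\sigma)(1-8\delta).$$

By Eqs. (6) and (7) and the Cauchy-Schwarz inequality,

$$\int_0^T\dot\alpha^2\,dt\ge\frac{\big(\omega T(1-4\bar\delta)-13\big)^2}{T}\ge\omega^2T(1-8\bar\delta)-26\omega.$$

Integrating the radial inequality now yields

$$0.92\,(\omega^2-1-\sigma)\,T\le26\omega+126/\omega. \tag{8}$$

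So capture or break-away occurs within bounded time. At break-away, $\langle r\rangle$ is bounded, and hence so is the remaining time $s$. ∎

### B. Approach Strategy of the Attacker

The attacker must first get close to the target, with small relative velocity, despite the defender. In this subsection and the next, we assume

$$\theta(1+\sigma)<1-\lambda,\qquad 10\sigma<1-\lambda, \tag{9}$$

and the following condition, with $0<\eta<1$.

**(R)** When the defender is ignored, the attacker has a strategy against the target, with thrust at most $(1-\eta)U_a$, which ensures $x_a=x_t$ for all $t\ge t_R$.

For a non-maneuvering target, (R) simply asks for a rendezvous trajectory. Let $x_p$ be the trajectory produced by the strategy in (R). Constants may depend on $\lambda,\sigma,\theta,\eta$, but not on the states.

Let $Q_t$ be the continuation of $q$ when both players coast from time $t$. Put

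$$m=5/\sqrt\theta,\qquad \psi(t)=\min_{[t,t+m]}|Q_t|.$$

The function $\psi$ is continuous. We call the state *clear* when $\psi\ge8$.

**Lemma 3.** Assume Eq. (9) and (R). If the initial state is clear and $\varepsilon$ is small, the attacker can keep $|q|>1$ and $\langle x_a-x_p\rangle\le C$ for all time. Moreover, every time interval of length $C$ contains a time at which the state is clear.

*Proof.* *Step 1: a dodge.* Let the state be clear at $t_1$, let $k$ be a unit vector, and put $Q=Q_{t_1}$.

There is a unit vector $\nu$ such that $\nu\cdot Q=O(\varepsilon)$ at all times in $[t_1,t_1+3m]$ at which $|Q|\le60$. Indeed, if such times exist, take $\nu$ orthogonal to $Q$ and $\dot Q$ at one of them and apply Lemma 1(b). Choose the sign so that $\nu\cdot k\ge0$, and put $w=\theta(\nu+k)/4$. Then

$$|w|\le\theta/2,\qquad w\cdot\nu\ge\theta/4,\qquad w\cdot k\ge\theta/4.$$

A *dodge* prescribes

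$$q(t_1+s)=Q(t_1+s)+\tfrac12s^2w,\qquad 0\le s\le2m.$$

By Lemma 1(a) and Eq. (2), the required control is $u_a=u_d+w+O(\varepsilon)$. It is admissible because $\lambda+\theta<1$.

For $s\le m$, we have $|q|\ge8-25/4>1$. For $m\le s\le2m$, either $|Q|>60$ and so $|q|>35$, or else $\nu\cdot q\ge25/8-O(\varepsilon)$. Thus the dodge is safe.

Let $t_2=t_1+2m$. On $[t_2,t_2+m]$, Lemma 1(a) gives

$$Q_{t_2}(t)=Q(t)+\big(2m^2+2m(t-t_2)\big)w+O(\varepsilon).$$

The middle term has norm at most $50$ and $\nu$-component at least $12.5$. The same two cases give $\psi(t_2)\ge10-O(\varepsilon)>8$.

*Step 2: a block.* Put $M=48m/\eta$. A *block* starts in a clear state with a chosen unit vector $k$. The attacker uses $u_a=k$, except that it starts a dodge whenever $\psi=8$ and no dodge is running. The block ends after time $M$, or at the end of a dodge running at that moment. Its length is between $M$ and $2M$, and it ends in a clear state.

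We claim that a block contains at most six dodges. Let $Q$ be the coasting relative arc from the start of the block, and let $\Delta=q-Q$. Both during and between dodges, $k\cdot\ddot\Delta\ge\theta/5$.

The first half of the $j$th dodge contains a time $s_j$ with $|q(s_j)|\le8+25/4<15$. Since $\Delta$ is bounded, so is $Q(s_j)$. Let $\ell$ be the tangent line of $Q$ at $s_1$. By Lemma 1(b), the function $F=k\cdot(\ell+\Delta)$ satisfies

$$|F(s_j)|\le16,\qquad \ddot F\ge\theta/5.$$

If there were seven dodges, both $s_4-s_1$ and $s_7-s_4$ would be at least $5m$. Strong convexity would give

$$F(s_4)\le16-\frac{\theta}{10}(5m)^2<-16,$$

a contradiction. This proves the claim. Consequently, over any block,

$$\int|u_a-k|\,dt\le24m=\eta M/2. \tag{10}$$

*Step 3: tracking.* Put $E=x_a-x_p$, $K=88M/\eta$, and $S=\dot E+E/K$. Initially $E=S=0$. At the start of each block, choose $k=-S/|S|$, or any $k$ if $S=0$.

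As long as $|S|\le11M$, we have $|E|\le11MK$ and $|\dot E|\le22M$. Hence

$$|\dot S-u_a|\le1-\eta+\eta/4+O(\varepsilon)\le1-\eta/2.$$

Thus $S$ changes by at most $4M$ within a block. By Eq. (10), its increment over a whole block of length $T$ is $Tk$ plus a vector of norm at most $T$.

If $|S|\ge2M$ at the start of a block, it is therefore no larger at the end. Otherwise it is at most $6M$ at the end. By induction, $|S|\le10M$ at all times. So the bound $11M$ is never reached, and $\langle E\rangle\le C$. ∎

### C. Winning Strategy of the Attacker

**Theorem 1.** Fix $\lambda,\sigma,\theta$ satisfying Eq. (9), and fix $\eta\in(0,1)$. There are $\varepsilon_0,C>0$, depending only on these four numbers, with the following property. Suppose that $\varepsilon\le\varepsilon_0$, that (R) holds, and that the attacker and defender are initially $(8/\sqrt\theta)$-separated. Then the attacker has a strategy that wins by time $t_R+CT_*$ and stays within $CR_1$ of $x_p$.

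*Proof.* The initial state is clear, and the attacker follows Lemma 3. For $t\ge t_R$, this gives $\langle r\rangle\le C$.

From any such state, the attacker can make a *direct run*: it prescribes $|\ddot r|\le1/2$ so that $r$ reaches zero within a fixed time $H$. The control $u_t+\ddot r+O(\varepsilon)$ is admissible. By Lemma 1(a), a direct run starting at $t$ is safe if

$$|Q_t|\ge2H^2+2\quad\text{on }[t,t+H]. \tag{11}$$

Let $t_1$ be the first block end after $t_R$, and let $t_2$ be the first block end after $t_1+H+1$. If Eq. (11) holds at either time, the attacker makes the run and wins.

Otherwise, $Q_{t_1}(s_1)$ and $Q_{t_2}(s_2)$ are bounded at two times with $1\le s_2-s_1\le C$. Extend $Q_{t_2}$ backward by coasting. By Lemma 1(a), it differs from $Q_{t_1}$ by a bounded amount, so it is bounded at both $s_1$ and $s_2$. Lemma 1(b) then bounds its velocity. Thus at $t_2$ the state is clear, and both $\langle r\rangle$ and $\langle q\rangle$ are bounded.

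Choose $\gamma\in(0,1/4)$ so small that the ratios

$$\frac{\lambda+\gamma}{1-\gamma},\qquad \frac{\sigma+\gamma}{1-\gamma}$$

still satisfy Eq. (9) in place of $\lambda,\sigma$. After a rescaling of time, Lemma 2 applies to the free-space game with acceleration bounds $1-\gamma$, $\lambda+\gamma$, $\sigma+\gamma$. Its initial condition follows from clearness and Lemma 1(b), since $4/\sqrt{\theta(1-\gamma)}<m$. It gives a win within a time $T$ that does not depend on $\varepsilon$.

Let $x^\circ$ coast from the target's state at $t_2$, and put $y_i=x_i-x^\circ$. On $[t_2,t_2+T]$, Gronwall's inequality bounds $\langle y_d\rangle$ and $\langle y_t\rangle$. For small $\varepsilon$, we therefore have $|\ddot y_d|\le\lambda+\gamma$ and $|\ddot y_t|\le\sigma+\gamma$.

The attacker supplies these two accelerations to the free-space strategy and follows the resulting trajectory $y_a$. Since $\langle y_a\rangle$ is bounded, the required thrust is at most $1-\gamma+O(\varepsilon)\le1$. ∎

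### D. Winning Strategy of the Defender and Target

**Theorem 2.** Fix $\lambda,\sigma\ge0$ and $\theta>0$ with $\theta(1+\sigma)>1-\lambda$. There are $\varepsilon_0,W,C>0$, depending only on these three numbers, with the following property. Suppose that $\varepsilon\le\varepsilon_0$, that the defender and target have the same state at $t_0$, and that the attacker and target are then $W$-separated. Then the team has a strategy on $[t_0,\infty)$ under which any capture is strictly preceded by interception. Both team members stay within $CR_1$ of the target's coasting orbit.

*Proof.* If $\lambda=\sigma=0$, then $\theta>1$ and coasting suffices. Otherwise put

$$\lambda_0=\frac{\min(\lambda,1)}{1+\xi},\qquad \sigma_0=\frac{\sigma}{1+\xi},$$

where $\xi\in(0,1)$ is so small that

$$\frac{1-\lambda_0}{1+\sigma_0}<\theta. \tag{12}$$

Let $x^\circ$ be the target's coasting orbit, and let $y=x_a-x^\circ$. The team flies

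$$x_d=x^\circ+\lambda_0s,\qquad x_t=x^\circ-\sigma_0s,\qquad s=\kappa y+w. \tag{13}$$

The scalar gain $\kappa(t)\in[0,1]$ handles slow attacks, and the vector $w(t)$ handles fast ones. By Eq. (2), these motions are admissible for small $\varepsilon$ if $s$ starts at rest at zero and

$$\langle s\rangle\le C,\qquad |\ddot s|\le1+3\xi/4. \tag{14}$$

Put $K=48/\xi$ and $D=2/(\lambda_0+\sigma_0)$. Choose $T_1\ge1$ with $2(1+D)/T_1^2\le\xi/4$. Choose $T_2>T_1+1$ so that any state with $|w|\le1+D$ and $|\dot w|\le2T_1$ can be brought to rest at zero in time $T_2-T_1$, with $|\ddot w|\le\xi/4$. Put $H=T_1+T_2+1$.

Finally, choose a large speed $V$, then a large $W$, and then a small $\varepsilon$. The symbol $o(1)$ denotes a quantity that these last choices make uniformly as small as desired.

*Step 1: the gain.* Put $N_1=3V$, $N_2=N_1\exp(K+5)$, and

$$N=\min\Big\{\sqrt{1+|y|+|\dot y|^2},\ N_2\Big\}.$$

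Where $N<N_2$, we have $|\ddot y|\le1+o(1)\le3/2$. It follows that $|\dot N|\le2$. Define a clock by $\dot\tau=1/N$, with $\tau(t_0)=0$. Then $\log N$ is $2$-Lipschitz in $\tau$. Taking $W\ge N_2^2$ gives $N(t_0)=N_2$, and we set $N=N_2$ for $\tau<0$.

Let $\chi$ equal $1$ below $\log N_1+2$, equal $0$ above $\log N_1+K+2$, and be affine between these points. Define

$$\kappa(\tau)=\int_{\tau-1}^{\tau}\chi\big(\log N(\tau')\big)\,d\tau'.$$

Then $\kappa=1$ when $N\le N_1$, and $\kappa=0$ when $\log N\ge\log N_2-1$. The first two $\tau$-derivatives of $\kappa$ are bounded by $2/K$ and $4/K$. Hence

$$|\dot\kappa|\le\frac{2}{KN},\qquad |\ddot\kappa|\le\frac{8}{KN^2}.$$

On the support of $\kappa$, we have $|y|\le N^2$ and $|\dot y|\le N$. So $\langle\kappa y\rangle$ is bounded, and

$$\Big|\frac{d^2}{dt^2}(\kappa y)\Big|\le\kappa+\frac{12}{K}+o(1)=\kappa+\frac\xi4+o(1). \tag{15}$$

*Step 2: fast passes.* An *episode* of duration $T_2$ starts whenever none is running and

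$$|\dot y|\ge V,\qquad |y|=T_1|\dot y|. \tag{16}$$

Outside episodes, $w=0$.

Measure time from the start of an episode, and write $\dot y(0)=V_1k$ with $|k|=1$. Let $Y$ be the coasting continuation of $y$, and put $\Delta=y-Y$ and $\kappa_0=\kappa(0)$. On $[0,H]$, Lemma 1 gives

$$\dot Y=V_1(k+o(1)),\qquad \dot y=V_1(k+o(1)). \tag{17}$$

In particular $N\ge V/2$ on this interval, and so $\kappa=\kappa_0+o(1)$.

Let $t_*$ be the time in $[0,H]$ at which $k\cdot Y=0$. There is at most one such time. If there is none, replace $Y(t_*)$ below by zero. Let $\perp$ denote projection onto $k^\perp$, and define the predicted miss

$$z(t)=Y(t_*)+\big(\Delta(t)+(T_1-t)\dot\Delta(t)\big)^\perp.$$

Let $\Pi$ be the nearest-point projection onto the unit disk of $k^\perp$. On $[0,T_1)$, use

$$\ddot w=\frac{1-\kappa_0}{T_1-t}\,\frac{d}{dt}\Pi z+\frac2{T_1^2}\Big((1-\kappa_0)\Pi z(0)-Dk\Big).$$

The map $\Pi$ is $1$-Lipschitz, and $\dot z=(T_1-t)\ddot\Delta^\perp$. Therefore

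$$|\ddot w|\le1-\kappa_0+\xi/4+o(1),\qquad w(T_1)=(1-\kappa_0)\Pi z(T_1)-Dk. \tag{18}$$

On $[T_1,T_2]$, return $w$ to rest at zero with $|\ddot w|\le\xi/4$.

The quantity $\langle w\rangle$ is bounded independently of $V$. Equations (15) and (18) give Eq. (14), so the strategy is admissible.

*Step 3: capture during a fast pass.* Let $t_c$ be the first capture time. From Eq. (13),

$$r=(1+\sigma_0\kappa)y+\sigma_0w,\qquad q=(1-\lambda_0\kappa)y-\lambda_0w. \tag{19}$$

Thus $|y(t_c)|\le C_1$, where $C_1$ does not depend on $V$.

Suppose that $t_c$ is within time $H$ after the start of some episode, and use the clock of that episode. Equations (16) and (17) give $t_c=T_1+o(1)$, so the episode is still running. Since $Y(t_c)$ is bounded, $t_*$ exists and $t_*-t_c=O(1/V_1)$.

Consider the interval $J=[t_c-C_2/V_1,\,t_c]$, where $C_2$ is a large constant independent of $V$. Put $Z=z(T_1)$. On $J$, the vector $y$ is bounded, and Eqs. (17) and (18) give

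$$y^\perp=Z+o(1),\qquad w=(1-\kappa_0)\Pi Z-Dk+o(1).$$

Consequently,

$$r^\perp(t_c)=(1+\sigma_0\kappa_0)Z+\sigma_0(1-\kappa_0)\Pi Z+o(1).$$

The vector $\Pi Z$ is a nonnegative multiple of $Z$, so $|r(t_c)|\le1$ forces $|Z|\le1+o(1)$. Hence $\Pi Z=Z+o(1)$, and then $(1+\sigma_0)|Z|\le1+o(1)$. By Eqs. (12) and (19),

$$|q^\perp|=(1-\lambda_0)|Z|+o(1)<\theta\quad\text{on }J.$$

It remains to show that $k\cdot q$ changes sign on $J$. Equation (19) gives

$$(1+\sigma_0\kappa)q=(1-\lambda_0\kappa)r-(\lambda_0+\sigma_0)w.$$

At $t_c$, the $k$-component of the right side is at least $-1+2-o(1)>0$. At the left end of $J$, we have $k\cdot y\le C_1-C_2/2$. Since $\lambda_0<1$, this makes $k\cdot q$ negative when $C_2$ is large. So $k\cdot q=0$ at some time in $J$ before $t_c$, and at that time $|q|<\theta$.

*Step 4: capture at any other time.* In the remaining case, $w(t_c)=0$ and $|y(t_c)|\le1$. For large $W$, Lemma 1(a) ensures that $t_c>t_0+T_1+1$.

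Suppose that $|\dot y(t_c)|\ge2V$. Apply Lemma 1 backward over the preceding time $T_1+1$. On this interval the speed exceeds $V$, and $|y|/|\dot y|$ passes from $T_1+1+o(1)$ to $o(1)$. So Eq. (16) holds at some time in the interval, and an episode then starts or is already running. This places $t_c$ within time $H$ after the start of an episode, contrary to the present case.

Therefore $|\dot y(t_c)|<2V$. It follows that $N\le N_1$ and $\kappa=1$ at $t_c$. Equations (12) and (19) give

$$|q(t_c)|=\frac{1-\lambda_0}{1+\sigma_0}|r(t_c)|<\theta.$$

By continuity, interception occurred before $t_c$. ∎

*Remark 1:* In free space, $\varepsilon=0$. Theorems 1 and 2 then hold for radii of any size.

## IV. Analytical Winning Conditions for the TAD Game

This section combines the two strategies for fixed initial states and a fixed game time.

Fix the field $g$, the thrust bounds, the ratio $\theta$, the interval $[t_0,t_f]$, and the initial states. Consider the following assumptions.

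1. The attacker and defender start at different positions, and (R) holds for some $\eta>0$ and $t_R<t_f$.
2. The team has open-loop controls that bring the defender and target to the same state at some time $t_P$. Under these controls, no admissible attacker trajectory meets the target's position during $[t_0,t_P]$.
3. Either $U_t=0$ or $10U_t<U_a-U_d$.
4. $\theta(U_a+U_t)\ne U_a-U_d$.

For a non-maneuvering target, Assumption 2 says that the defender can rendezvous with the target before the attacker's earliest arrival.

**Theorem 3.** Under Assumptions 1–4, there is $R_0>0$ such that the following holds whenever $R_1\le R_0$ and $R_2=\theta R_1$. The attacker has a winning strategy on $[t_0,t_f]$ **if and only if**

$$\boxed{R_1(U_a-U_d)>R_2(U_a+U_t).} \tag{20}$$

If Eq. (20) fails, the team has a strategy under which any capture is preceded by interception.

*Proof.* As $R_1\to0$, both $T_*$ and $\varepsilon$ tend to zero.

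Suppose that Eq. (20) holds. Together with Assumption 3, it gives Eq. (9). For small $R_1$, the attacker and defender are $(8/\sqrt\theta)$-separated at $t_0$, and $t_R+CT_*<t_f$. Theorem 1 supplies a winning strategy.

Suppose that Eq. (20) fails. By Assumption 4, the reverse inequality is strict. The team uses the controls of Assumption 2 until $t_P$. The attacker's control set is convex and compact, so its trajectories form a compact subset of $C^1[t_0,t_P]$. Its distance from the target on this interval therefore has a positive lower bound, and its speed has an upper bound. For small $R_1$, no capture occurs by $t_P$, and the attacker and target are $W$-separated at $t_P$. From then on, Theorem 2 protects the target.

We must still exclude a winning strategy for the attacker, since two strategies that react instantly need not determine a play. Construct the team strategy for the radii $(1+\gamma)R_1$ and $(1-\gamma)R_2$, where the fixed number $\gamma>0$ is small enough to preserve the strict inequality. Supply this strategy with the attacker's control delayed by a time $\tau_0$, taken to be zero at first.

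The time integrals of the true and delayed controls differ by at most $U_a\tau_0$. By Gronwall's inequality, the corresponding trajectories differ by $O(\tau_0)$ on $[t_0,t_f]$. For small $\tau_0$, the delayed strategy therefore protects the target for the original radii.

Against any nonanticipative attacker strategy, this delayed strategy determines a play, constructed successively on intervals of length $\tau_0$. The attacker does not win that play. ∎

*Remark 2:* The same delay argument applies to the attacker. Thus neither side in Theorem 3 needs to know the opponent's present control. Past controls suffice, and they are determined by the observed states.

*Remark 3:* The conditions of Ref. [3] describe the outcome of one pair of strategies. Equation (20) concerns all strategies. It involves no weighting matrices and does not require hovering initial states.

*Limitation:* The constants $\varepsilon_0$, $W$, and $C$ have not been evaluated or optimized, and the values given by the proofs deteriorate as equality in Eq. (20) is approached. Theorem 3 does not decide the equality case, or the game when the thrust is comparable with the tidal acceleration across the capture sphere. It also does not classify games in which the defender arrives late, the game time permits only a flyby, or the target is more agile than Assumption 3 allows. Theorems 1 and 2 apply separately in some of these cases.

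## V. Results and Discussion

This section specializes the results to the TH equations and interprets the threshold.

### A. Effects of Eccentricity and Initial States

Write $X_i=(x_i,\dot x_i)$ for the states relative to the reference orbit.

**Corollary.** Consider the TH equations with $0\le e<1$.

(a) Assume Eq. (9). There is $\varepsilon_1>0$, depending only on $\lambda,\sigma,\theta$, with the following property. If $n\sqrt{R_1/U_a}\le\varepsilon_1$, the attacker can win in finite time from every state in which it is $(8/\sqrt\theta)$-separated from the defender. These states include all hovering states with $|q|\ge9R_1/\sqrt\theta$.

(b) Assume $\lambda\le1$ and $\theta(1+\sigma)\ge1-\lambda$. If initially $X_d=\lambda X_a$ and $X_t=-\sigma X_a$, the team has a strategy against which no attacker control wins. No smallness assumption is needed.

*Proof.* (a) By Appendix B, the relative state $(r,\dot r)$ can be steered to zero by an open-loop control with $|u_0|\le0.4U_a$. The strategy $u_a=u_t+u_0$ then satisfies (R) with $\eta=1/2$. Apply Theorem 1 with $\Omega=8n$.

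For a hovering state, $\dot q=0$. Lemma 1(b) shows that the coasting distance stays above $8|q|/9$ for the required time.

(b) Use $u_d=\lambda u_a$ and $u_t=-\sigma u_a$. By linearity, the initial relations persist. Hence $|q|=\frac{1-\lambda}{1+\sigma}|r|\le\theta|r|$ at all times. ∎

Fu et al. [3] observed that eccentricity did not change the winner in their LQ examples. The corollary proves an analogous independence for the thrust-limited game: neither the threshold nor $\varepsilon_1$ depends on $e$. Eccentricity can still affect the time that the attack takes, and the initial states for which Assumptions 1 and 2 hold.

### B. Thrust Required of the Defender

Under the assumptions of Theorem 3, the critical thrust of the defender is

$$U_d^{\mathrm{crit}}=U_a-\frac{R_2}{R_1}(U_a+U_t).$$

For example, let $R_2/R_1=0.4$. With a non-maneuvering target, the threshold is 60% of the attacker's acceleration. If the target has 3% of the attacker's acceleration, the threshold falls to 58.8%.

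Below the threshold, good initial placement cannot replace thrust. Under the hypotheses of part (a) of the corollary, and given enough time, the attacker wins even against a defender that starts at the target.

## VI. Conclusion

We have derived a necessary and sufficient winning condition for the thrust-limited orbital TAD game with small capture radii. It applies when the attacker has time to rendezvous with thrust to spare, the defender can join the target first, and the target maneuvers weakly or not at all. Away from equality, the winner is decided by comparing $R_1(U_a-U_d)$ with $R_2(U_a+U_t)$. The condition is the same for all elliptic eccentricities and for nonlinear gravity with bounded gradient. On each side of it, the winner has a constructive strategy that succeeds against every admissible opponent.

## Appendix A: The TH Equations in the Form of Eq. (1)

Let $f$ be the true anomaly and $\rho=1+e\cos f$. In the scaled coordinates of Refs. [3,16], with primes denoting $d/df$, the equations are

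$$\tilde x''-\frac3\rho\tilde x-2\tilde y'=\frac{u_x}{n^2\rho^3},\qquad \tilde y''+2\tilde x'=\frac{u_y}{n^2\rho^3},\qquad \tilde z''+\tilde z=\frac{u_z}{n^2\rho^3}.$$

Introduce a clock $t$ by $df/dt=n\rho^{3/2}$. This change of clock alters neither the thrust bounds nor the order of events. For $x=(\tilde x,\tilde y,\tilde z)$, we obtain

$$\ddot x=n^2\operatorname{diag}(3\rho^2,0,-\rho^3)\,x+2n\rho^{3/2}(\dot{\tilde y},-\dot{\tilde x},0)-\tfrac32n\rho^{1/2}e\sin f\,\dot x+u.$$

Since $0<\rho<2$, the coefficient of $x$ has norm at most $12n^2$, and that of $\dot x$ has norm less than $8n$. Thus Eq. (2) holds with $\Omega=8n$.

For physical distances, use physical time and non-rotating axes. The equations become

$$\ddot x=n^2\rho^3(3\hat R\hat R^{\mathsf T}-I)x+u,$$

where $\hat R$ is the radial unit vector. The coefficient has norm at most $16n^2$, so the same $\Omega$ suffices.

## Appendix B: Rendezvous with Bounded Thrust

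We recall why the TH equations can be steered to zero from any state, with any positive thrust bound $U$. Let $\Phi$ be the state transition matrix, $B$ the input matrix, and $\mathcal M$ the transition matrix over one period from $t_0$. The explicit solution [16] shows that all eigenvalues of $\mathcal M$ equal $1$.

The states that can be steered to zero in finite time form a convex set. Its support function in a direction $c\ne0$ is

$$U\int_{t_0}^\infty\big|B^{\mathsf T}\Phi(t_0,t)^{\mathsf T}c\big|\,dt.$$

The system is controllable on each period, because thrust acts along all three axes. Hence the $j$th period, counted from $j=0$, contributes at least $c_0|(\mathcal M^{-j})^{\mathsf T}c|$ for some fixed $c_0>0$. The vector $(\mathcal M^{-j})^{\mathsf T}c$ is a nonzero polynomial in $j$, so the integral diverges. A convex set whose support function is infinite in every direction is the whole space.

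## References

[1] Isaacs, R., *Differential Games*, Wiley, New York, 1965.

[2] Li, Y., Liang, X., and Dang, Z., "Nash-Equilibrium Strategies of Orbital Target-Attacker-Defender Game with a Non-Maneuvering Target," *Chinese Journal of Aeronautics*, Vol. 37, 2024.

[3] Fu, S., Gong, S., Wu, D., and Shi, P., "Analytical Strategies and Winning Conditions for Elliptic-Orbit Target-Attacker-Defender Game," arXiv:2503.14252, 2025.

[4] Iskender, O. B., "Convex Pursuit-Evasion Games for Spacecraft Proximity Operations on Circular and Elliptical Orbits," arXiv:2609.14337, 2026.

[5] Eddy, D., Al-Husseini, M., and Kochenderfer, M. J., "Where Planning Changes the Outcome of Orbital Games," arXiv:2610.37686, 2026.

[6] Rubinsky, S., and Gutman, S., "Three-Player Pursuit and Evasion Conflict," *Journal of Guidance, Control, and Dynamics*, Vol. 37, No. 1, 2014.

[7] Coon, M., and Panagou, D., "Control Strategies for Multiplayer Target-Attacker-Defender Differential Games with Double Integrator Dynamics," *IEEE Conference on Decision and Control*, 2017.

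[8] Lyu, M., Deng, R., Shi, Z., and Zhong, Y., "Reach-Avoid Games for Players with Damped Double Integrator Dynamics," arXiv:2505.11951, 2025.

[9] Fu, H., and Liu, H. H.-T., "Defending a Target Area with a Slower Defender," *IEEE Control Systems Letters*, Vol. 7, 2023.

[10] Das, G., Dorothy, M., Bell, Z. I., and Shishika, D., "Defending a Static Target Point with a Slow Defender," *American Control Conference*, 2024.

[11] Israeli, N., Shaferman, V., and Golan, O., "Flyby Distance Pursuit for Guarding a Target with an Inferior Guard," arXiv:2606.13012, 2026.

[12] Pontryagin, L. S., and Mishchenko, E. F., "The Problem of the Escape of One Controlled Object from Another," *Doklady Akademii Nauk SSSR*, Vol. 189, 1969.

[13] Chernous'ko, F. L., "A Problem of Evasion from Many Pursuers," *Journal of Applied Mathematics and Mechanics*, Vol. 40, No. 1, 1976.

[14] Ratnoo, A., and Shima, T., "Line-of-Sight Interceptor Guidance for Defending an Aircraft," *Journal of Guidance, Control, and Dynamics*, Vol. 34, No. 2, 2011.

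[15] Elliott, R. J., and Kalton, N. J., *The Existence of Value in Differential Games*, Memoirs of the American Mathematical Society, No. 126, 1972.

[16] Yamanaka, K., and Ankersen, F., "New State Transition Matrix for Relative Motion on an Arbitrary Elliptical Orbit," *Journal of Guidance, Control, and Dynamics*, Vol. 25, No. 1, 2002.
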